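# Growing Batches versus Decaying Steps: The Optimal Confidence of Anytime SGD in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples unmodified mini-batch stochastic gradient descent (SGD) needs to reach constant accuracy with probability $1-\delta$ in Gaussian linear regression. The step sizes and batch sizes are arbitrary deterministic sequences, subject to a stability bound on the steps, and may not depend on $\delta$ or on the horizon. The output is any deterministic convex combination of iterates.

With $K=\log(1/\delta)$, the optimal sample complexity has order $K\log K\cdot\log\log\log K/\log\log K$. If the ratio of batch size to step size must be nondecreasing, the optimum is $K\exp\{(1+o(1))\sqrt{\log K\log\log K}\}$, and a constant step with growing batches attains it. If, in addition, the batch size after $n$ samples is $O(n^\rho)$ with $0<\rho<1$, the optimum is $K^{1+u+o(1)}$, where $u>0$ solves $u=(1-\rho)(1-u^2)$. Decaying the step size is therefore polynomially worse than growing the batch. We also find the sharp cost of allowing only $\exp\{(\log n)^\gamma\}$ updates, for $0<\gamma<1$.

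The lower bounds hold along a sequence $\delta\to0$. The upper bounds hold for all small $\delta$ and extend to smooth strongly convex problems with sub-exponential multiplicative noise.

**Keywords:** stochastic gradient descent, high probability analysis, mini-batching, multiplicative noise, sample complexity.

## 1. Introduction

SGD is usually run once, with a schedule chosen before the number of samples or the required confidence is known. A useful guarantee must therefore cover every budget and every failure probability $\delta$. The benchmark is the sub-Gaussian sample complexity $\log(1/\delta)/\epsilon$ for squared error $\epsilon$. For strongly convex objectives, SGD attains it when the gradient noise is bounded or sub-Gaussian uniformly in the parameter (Harvey et al., 2019).

Lou, Zhu and Wu (2022) asked whether this benchmark survives heavy tails. For averaged mini-batch SGD in the linear model, they proved a Nagaev inequality and showed that heavy-tailed errors force a polynomial dependence on $1/\delta$. Their analysis uses a large fixed batch to control a second source of deviations, the product of the random matrices that multiply the current error. This source is present even when all the data are Gaussian, because the gradient noise grows with the distance to the optimum.

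Such multiplicative noise is known to produce heavy tails. With a constant step size they are polynomial (Kesten, 1973; Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021; Durmus et al., 2021). For polynomially decaying steps, Chen et al. (2025) and Agrawal et al. (2026) give tail bounds together with examples that exclude sub-Gaussian behavior. Khodadadian and Zubeldia (2025) give an impossibility result for the averaged iterates. These works treat prescribed families of step sizes at a fixed batch size. Zhu et al. (2026) obtain high-probability bounds using batches of equal size.

The batch size can be scheduled too (Friedlander and Schmidt, 2012; Byrd et al., 2012). Growing it is widely treated as interchangeable with decaying the step (Smith et al., 2018), and Meterez et al. (2025) prove an equivalence of this kind for the expected risk in linear regression. This leads to our question: *what confidence can SGD achieve when both schedules are chosen optimally?*

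Put $K=\log(1/\delta)$ and
$$\psi(K)=\frac{\log K\,\log\log\log K}{\log\log K},\qquad \ell(K)=\sqrt{\log K\,\log\log K}.$$
For $0\le\rho<1$, let $u_\rho\in(0,1)$ solve $u=(1-\rho)(1-u^2)$. Call a schedule *monotone* if the ratio of batch size to step size is nondecreasing. For Gaussian linear regression, stable deterministic schedules and constant accuracy, the answer is as follows.

| Class of schedules | Optimal sample complexity |
|---|---|
| All | $\Theta(K\psi(K))$ |
| At most $\exp\{(\log n)^\gamma\}$ updates in $n$ samples, $0<\gamma<1$ | $K\exp\{(1/\gamma-1+o(1))(\log K)^{1-\gamma}\log\log K\}$ |
| Monotone | $K\exp\{(1+o(1))\ell(K)\}$ |
| Monotone, batch size $O(n^\rho)$, $0<\rho<1$ | $K^{1+u_\rho+o(1)}$ |

In each row, one explicit schedule attains the bound for all large $K$, and no schedule in the class improves on it for all large $K$.

**Contribution.** We prove the upper and lower bounds in the table. They have three consequences in this model.

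- No schedule is sub-Gaussian, and the unavoidable loss has order exactly $\psi(K)$.
- Monotone step decay at a fixed batch size cannot achieve sample complexity $K^{1.6}$, whereas batch growth at a constant step achieves $K^{1+o(1)}$.
- Batches can also grow too fast. Geometric growth admits no bound that is polynomial in $K$.

Lower bounds over all horizon-free step sequences were proved for the convergence rate of the last iterate by Ge et al. (2019) and Kornowski and Shamir (2026). Ours concern the confidence level, and also range over batch sizes and averaging weights.

**Organization.** Section 2 gives the setting. Section 3 states the upper bounds and explains the mechanism. Section 4 states the matching lower bounds. Section 5 contains the proofs, and Section 6 discusses limitations.

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. Positive constants $c,C$ may change between lines. They may depend on the model and the schedule, but not on $n,T,K$ or $\epsilon$. We write $f\asymp g$ if $cg\le f\le Cg$, and $f\sim g$ if $f/g\to1$.

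### 2.2 Linear model setting

We observe independent pairs $(X_i,y_i)$ with $y_i=X_i^\top\theta^\star+e_i$ and $X_i\in\mathbb R^p$. A *schedule* is a deterministic sequence of step sizes $\eta_t>0$ and integer batch sizes $B_t\ge1$. With $n_t=B_1+\dots+B_t$, SGD is
$$\theta_t=\theta_{t-1}-\eta_t\widehat g_t,\qquad \widehat g_t=\frac1{B_t}\sum_{i=n_{t-1}+1}^{n_t}X_i(X_i^\top\theta_{t-1}-y_i).\tag{1}$$
Let $A_t$ and $\mathcal E_t$ be the averages of $X_iX_i^\top$ and $X_ie_i$ over batch $t$. Then $\Delta_t=\theta_t-\theta^\star$ satisfies
$$\Delta_t=(I-\eta_tA_t)\Delta_{t-1}+\eta_t\mathcal E_t.\tag{2}$$
Let $\mathcal F_t$ be generated by the first $t$ batches, and define
$$b_t=\frac{B_t}{\eta_t},\quad \Gamma(s,t)=\sum_{i=s+1}^t\eta_i,\quad \Gamma_t=\Gamma(0,t),\quad T(n)=\max\{t:n_t\le n\},\quad M(n)=\Gamma_{T(n)}.$$
Thus a schedule is monotone if $b_t$ is nondecreasing. The *mass* of a set of steps is the sum of their step sizes.

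A *procedure* consists of a schedule and, for each $n\ge B_1$, a deterministic convex combination $\widehat\theta_n$ of $\theta_1,\dots,\theta_{T(n)}$. For $\epsilon\in(0,1]$, its sample complexity $N(\epsilon,K)$ is the least $N\ge B_1$ such that
$$\mathbb P(\|\widehat\theta_n-\theta^\star\|^2>\epsilon)\le e^{-K}\quad\text{whenever } n\ge N\text{ and }\|\theta_0-\theta^\star\|\le2.$$
It is infinite if there is no such $N$. We abbreviate $N(K)=N(1,K)$.

### 2.3 Assumptions

The lower bounds use the first assumption, and the upper bounds use the second.

**Assumption 1.** The variables $X_i\sim\mathcal N(0,\Sigma)$ and $e_i\sim\mathcal N(0,\sigma^2)$ are independent, with $\sigma>0$. The data are scaled so that $\lambda_{\min}(\Sigma)=1/2$. The schedule is *stable*, meaning that for all $t$,
$$\eta_t\le1\qquad\text{and}\qquad \mathbb E(I-\eta_tA_t)^2\preceq I.\tag{3}$$

**Assumption 2.** The vector $\widehat g_t$ is the average of $G(\theta_{t-1},\xi_i)$ over $B_t$ fresh i.i.d. samples $\xi_i$. Write $g(\theta)=\mathbb EG(\theta,\xi)$ and $\Delta=\theta-\theta^\star$. There are $\mu>0$, $L\ge1$ and a matrix $H$ such that, for all $\theta$,
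$$\langle g(\theta),\Delta\rangle\ge\mu\|\Delta\|^2,\qquad \|g(\theta)\|\le L\|\Delta\|,\qquad \|g(\theta)-H\Delta\|\le L\|\Delta\|^2,$$
$$\mathbb E\exp\left\{\frac{\|G(\theta,\xi)-g(\theta)\|}{L(1+\|\Delta\|)}\right\}\le2.$$
We put $\eta_*=\mu/L^2\le1$. These conditions imply that $H$ is invertible.

**Remark 1.** The second condition in (3) is mean-square stability. It is equivalent to $\eta_t\{(B_t+1)\lambda_{\max}(\Sigma)+\operatorname{tr}\Sigma\}\le2B_t$, and it implies the first condition when $\Sigma$ has condition number at least $4$.

The Gaussian model satisfies Assumption 2 with $\mu=1/2$, $H=\Sigma$ and any large $L$. For large $L$, all steps $\eta_t\le\eta_*$ are stable. Our upper and lower bounds therefore apply to the same procedures.

## 3. Main Results

### 3.1 Upper bounds

The following bounds hold as $K\to\infty$, uniformly in $\epsilon\in(0,1]$.

**Theorem 2 (monotone schedules).** *Let Assumption 2 hold.*

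*(a) Take*
$$\eta_t=\eta_*,\qquad B_t=\left\lceil\exp\left\{\frac{(\log t)^2}{2\log(e+\log t)}\right\}\right\rceil.$$
*For $T=T(n)\ge4$, output the average of $\theta_{t-1}$ over $2\lfloor T/4\rfloor<t\le T$, with weights proportional to $B_t$. Then*
$$N(\epsilon,K)\le CK/\epsilon+K\exp\{(1+o(1))\ell(K)\}.$$

*(b) Let $0<\rho<1$ and $\alpha=1/(1+u_\rho)$. Take $B_t=\lceil t^{\rho/(1-\rho)}\rceil$ and $\eta_t=\frac12\eta_*B_t\,t^{-\alpha/(1-\rho)}$. This schedule is monotone, $B_t\asymp n_t^\rho$, and the last iterate satisfies $N(K)\le CK^{1+u_\rho}$.*

Better schedules enlarge the batches just before each of a sequence of checkpoints and shrink them again afterwards. This is a batch-size analogue of warm restarts (Loshchilov and Hutter, 2017).

Let $\beta:[0,\infty)\to[1,\infty)$ be nondecreasing, and put
$$h(y)=\int_0^y\beta(z)\,dz,\qquad B_t^0=\lceil e^{h(\log t)}\rceil,\qquad n_t^0=\sum_{s\le t}B_s^0.$$
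The checkpoints are $T_k=\min\{t:n_t^0\ge2^k\}$ for $k\ge0$, with $T_{-1}=0$. For $T_{k-1}<t\le T_k$ and $j=T_k-t+1$, take
$$\eta_t=\eta_*,\qquad B_t=\max\left\{B_t^0,\ \left\lceil\frac{2^k}{j\log(eT_k)}\right\rceil,\ \left\lceil\frac{2^k}{j^2}\right\rceil\right\}.\tag{4}$$
The output is the iterate at the latest checkpoint.

**Theorem 3 (schedules with checkpoints).** *Let Assumption 2 hold, and use (4).*

*(a) If $\beta(y)=\log y/(2\log\log y)$ for large $y$, then*
$$N(\epsilon,K)\le CK/\epsilon+CK\psi(K).$$

*(b) If $0<\gamma<1$ and $\beta(y)=\max\{1,y^{1/\gamma-1}/\gamma\}$, then $T(n)\le\exp\{(\log n)^\gamma\}$ and*
$$N(\epsilon,K)\le CK/\epsilon+K\exp\{(1/\gamma-1+o(1))(\log K)^{1-\gamma}\log\log K\}.$$

**Remark 4.** The term $K/\epsilon$ is necessary in the Gaussian model. Let $\omega$ be a unit eigenvector of $\Sigma$ with eigenvalue $1/2$. The laws of $n$ samples under $\theta^\star=\theta_0\pm2\sqrt\epsilon\,\omega$ have Kullback–Leibler divergence $4n\epsilon/\sigma^2$. The Bretagnolle–Huber inequality then gives $N(\epsilon,K)\ge\sigma^2(K-\log4)/(4\epsilon)$.

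### 3.2 Technical overview

A typical step reduces $\log\|\Delta_t\|$ by an amount of order $\eta_t$. An atypical batch can multiply the error by $a$, with probability roughly $\exp(-ab_t)$. At confidence $1-e^{-K}$, the data thus behave like an adversary who has a budget $K$ and pays $ab_t$ for a factor $a$ at step $t$. Many small steps and one large-batch step can have the same $b_t$ and the same total contraction. The small steps, however, offer many more factors to multiply together.

To make this precise, put $Y_t=\|\widehat g_t-g(\theta_{t-1})\|/(1+\|\Delta_{t-1}\|)$. For $\eta\le\eta_*$, Assumption 2 gives $\|\Delta-\eta g(\theta)\|^2\le(1-\mu\eta)\|\Delta\|^2$. Hence
$$\|\Delta_t\|\le(1-\mu\eta_t/2+\eta_tY_t)\|\Delta_{t-1}\|+\eta_tY_t.\tag{5}$$
Given a constant $\kappa_1$, call $T$ *$K$-safe* if for every $1\le s\le T$ there is $v>0$ with
$$\frac Kv+\sum_{t=s}^T\log_+\frac v{b_t}\le\kappa_1\{1+\Gamma(s-1,T)\}.\tag{6}$$
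The left side is the classical water-filling bound on what the adversary can gain from step $s$ onwards.

**Lemma 5.** *Let Assumption 2 hold, let $\eta_t\le\eta_*$, and suppose that $\sum_te^{-cB_t}<\infty$ for every $c>0$. Put $\nu=\mu/8$. There is $\kappa_1\in(0,1]$ such that, for each $K\ge1$, with probability at least $1-e^{-K}$ every $K$-safe $T$ satisfies*
$$\|\Delta_T\|\le e^\nu\Big\{2e^{-\nu\Gamma_T}+\sum_{s=1}^T\eta_se^{-\nu\Gamma(s,T)}Y_s\Big\},\tag{7}$$
$$\|\Delta_T\|\le\frac12+Ce^{-\nu\Gamma_T}+CK\max_{s\le T}\frac{e^{-\nu\Gamma(s,T)}}{b_s}.\tag{8}$$

The lower bounds come from a feedback effect. The steps that repair the adversary's damage at one confidence level are themselves open to attack at a higher level. If the overhead $R=N(K)/K$ is small, the mass $M$ must therefore grow quickly (Lemma 13). A large mass in turn costs samples. Roughly, $R\gtrsim\log M$ for every schedule, and $R\gtrsim M^{1-o(1)}$ for monotone schedules. Balancing these constraints produces $\psi$ and $\ell$.

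## 4. Tightness of the Upper Bounds

### 4.1 Lower bounds

**Theorem 6 (arbitrary schedules).** *Let Assumption 1 hold.*

*(a) There is $c>0$, depending only on $\Sigma$ and $\sigma$, such that every procedure satisfies*
$$\limsup_{K\to\infty}\frac{N(K)}{K\psi(K)}\ge c.$$

*(b) If $0<\gamma<1$ and $T(n)\le\exp\{(\log n)^\gamma\}$ for large $n$, then*
$$\limsup_{K\to\infty}\frac{\log(N(K)/K)}{(\log K)^{1-\gamma}\log\log K}\ge\frac1\gamma-1.$$

*(c) If $T(n)\le(\log n)^{O(1)}$, then $\limsup_{K\to\infty}\log N(K)/\log K=\infty$.*

**Theorem 7 (monotone schedules).** *Let Assumption 1 hold, and let the schedule be monotone.*

*(a) We have $\limsup_{K\to\infty}\log(N(K)/K)/\ell(K)\ge1$.*

*(b) If $B_t=O(n_t^\rho)$ with $0\le\rho<1$, then $\limsup_{K\to\infty}\log N(K)/\log K\ge1+u_\rho$.*

Both theorems rest on the next lemma. It shows that Gaussian data realize the adversary of Section 3.2, whatever the averaging weights.

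**Lemma 8.** *Let Assumption 1 hold, let $\|\Delta_0\|\le2$, and let $\widehat\theta=\sum_{t=1}^Tw_t\theta_t$ be a deterministic convex combination. Suppose that $\tau\le T$, $\varnothing\ne J\subset\{1,\dots,\tau\}$ and $a\ge1$ satisfy*
$$w_\tau\,a^{|J|}e^{-\Gamma(\min J,\tau)}\ge4.$$
*Then, with $C_0$ depending only on $\Sigma$ and $\sigma$,*
$$\mathbb P(\|\widehat\theta-\theta^\star\|>1)\ge T^{-2}\exp\Big(-C_0\,a\sum_{t\in J}b_t\Big).$$

### 4.2 An example

**Remark 9.** Fix $\alpha\in(0,1)$. The following two schedules both have $b_t\asymp n_t^\alpha$, so the usual scaling rule treats them as equivalent.

- Take $B_t=1$ and $\eta_t=\eta_*t^{-\alpha}$. Lemma 8 with $a=e$ and $J=\{1,\dots,\lceil\Gamma_n\rceil+2\}$ shows that the last iterate has error above $1$ with probability at least $\exp(-Cn^{1-\alpha^2})$.
- Take $\eta_t=\eta_*$ and $B_t=\lceil t^{\alpha/(1-\alpha)}\rceil$. Lemma 10(iii) below bounds the same probability by $\exp(-cn^\alpha)$.

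Both statements hold for large $n$. At $\alpha=0.9$, the exponents are $n^{0.19}$ and $n^{0.9}$.

## 5. Proofs

### 5.1 Some useful lemmas

We use Bernstein's inequality in the following form. If real martingale differences $\zeta_1,\dots,\zeta_m$ satisfy $\mathbb E(e^{|\zeta_i|/v}\mid\text{past})\le2$, then
$$\mathbb P\Big(\Big|\sum_i\zeta_i\Big|>x\Big)\le2\exp\Big(-\min\Big\{\frac{x^2}{4mv^2},\frac{x}{2v}\Big\}\Big).$$
Applied to each coordinate under Assumption 2, it gives
$$\mathbb P(Y_t>y\mid\mathcal F_{t-1})\le2p\exp\{-c_0B_t\min(y,y^2)\}.\tag{9}$$
In particular, with probability at least $1-2pe^{-x}$,
$$Y_t\le C\big(\sqrt{x/B_t}+x/B_t\big).\tag{10}$$

**Lemma 10.** *In the setting of Lemma 5, let $T\ge4$, $q=\lfloor T/4\rfloor$ and $\Lambda=\Gamma(q,2q)$. Suppose that $b_t\ge b_t^0>0$, where $b^0$ is nondecreasing and, for some $\beta\ge1$,*
$$b^0_{t'}/b^0_t\le2(t'/t)^\beta\qquad(t\le t'\le T).$$
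*Suppose also that $m=\lfloor\kappa_1\Lambda/(4\beta)\rfloor\ge1$. Consider (6) with any terminal time in $[2q,T]$.*

*(i) It holds for all $s\le q$ if $K\le\kappa_1\Lambda b_m^0/2$.*

*(ii) It holds for all $s>q$ if $K\le\kappa_1b_q^0$.*

*(iii) If $1\le K\le c\min\{\Lambda b_m^0,\,b_q^0,\,e^{\nu\Lambda}\}$, then $\mathbb P(\|\Delta_T\|>1)\le e^{-K}$.*

*Proof.* For (i), take $v=b_m^0$. The sum in (6) is at most
$$\sum_{t\le m}\{\log2+\beta\log(m/t)\}\le2\beta m\le\kappa_1\Lambda/2,$$
and the right side of (6) is at least $\kappa_1\Lambda$. For (ii), take $v=b_q^0$, so that the sum vanishes. For (iii), the time $T$ is $K$-safe by (i) and (ii). Since $b_s\ge1$, (8) gives $\|\Delta_T\|\le\frac12+CK(e^{-\nu\Lambda}+1/b_q^0)\le1$. ∎

**Lemma 11.** *Let $\eta_t\le1$. If a set $I$ of steps has mass $m\ge1$ and uses $S$ samples, then some $J\subset I$ has $|J|\ge m/2$ and $\sum_{t\in J}b_t\le2S$.*

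*Proof.* Since $S=\sum_I\eta_tb_t$, the steps with $b_t\le2S/m$ have mass at least $m/2$. There are thus at least $\lceil m/2\rceil$ of them. Take exactly that many, and use $\lceil m/2\rceil\le m$. ∎

### 5.2 Proof of Lemma 5

Fix $y=\nu e^{-2\nu}/2\le\min(1,\mu/4)$ and put $k_t=2B_t(Y_t-y)_+$. For $z\ge y$ we have $\min(z,z^2)\ge yz$. So (9) gives, for $x\ge0$,
$$\mathbb P(k_t>x\mid\mathcal F_{t-1})\le2p\,e^{-c_0y^2B_t}e^{-c_0yx/2}.$$
Integrating yields $\mathbb E(e^{c_0yk_t/4}\mid\mathcal F_{t-1})\le1+2p\,e^{-c_0y^2B_t}$. The product of these bounds over all $t$ is finite. By Markov's inequality, there is $C_1\ge\max(1,\nu)$ such that
$$\sum_{t\ge1}k_t\le C_1K$$
with probability at least $1-e^{-K}$. We work on this event and take $\kappa_1=\nu/C_1$.

Since $\mu\eta_t\le1$, the multiplier in (5) is at most
$$1-\frac{\mu\eta_t}4+\frac{k_t}{2b_t}\le e^{-2\nu\eta_t}\Big(1+\frac{k_t}{b_t}\Big).$$
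For every $v>0$ we have $\log(1+k/b)\le\log_+(v/b)+k/v$. If $T$ is $K$-safe, the product of the multipliers over $s\le t\le T$ is therefore at most $e^{\nu-\nu\Gamma(s-1,T)}$. Unrolling (5) proves (7).

For (8), insert $\eta_sY_s\le\eta_sy+k_s/(2b_s)$ into (7), and use $\sum_s\eta_se^{-\nu\Gamma(s,T)}\le e^\nu/\nu$. ∎

### 5.3 Proof of Theorem 2

**Part (b).** The equation for $u_\rho$ gives
$$\alpha\ge\rho,\qquad\alpha=(1-\alpha)\Big(1+\frac\alpha{1-\rho}\Big).$$
Thus $\eta_t\le\eta_*$. Also, $b_t=(2/\eta_*)t^{\alpha/(1-\rho)}$ is increasing, and $n\asymp T^{1/(1-\rho)}$ for $T=T(n)$.

Apply Lemma 10 with $b^0=b$ and a constant $\beta$. We have $m\asymp\Lambda\asymp n^{1-\alpha}$, so $\Lambda b_m\asymp b_q\asymp n^\alpha$. Part (iii) then applies for all large $n$ and all $1\le K\le cn^\alpha$, which proves (b).

**Estimates for constant steps.** These estimates serve for part (a) and for Theorem 3. Let $\eta_t=\eta_*$ and $B_t\ge B_t^0=\lceil e^{h(\log t)}\rceil$. Suppose that $h\ge0$ is nondecreasing and $\beta$-Lipschitz on $[0,\log T]$, with $1\le\beta\le(\log T)^C$.

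Lemma 10 applies with $b^0=B^0$, $\Lambda\asymp T$ and $m\asymp T/\beta$. Since $B_t^0\ge\frac12(t/T)^\beta B_T^0$, for large $T$ we have
$$B_q^0\ge16^{-\beta}B_T^0,\qquad \frac{TB_T^0}{4\beta}\le n_T^0\le TB_T^0,\qquad \Lambda B_m^0\ge(C\beta)^{-\beta}n_T^0.\tag{11}$$
Hence, for a constant $C_2\ge16$, Lemma 10(i) applies whenever
$$K\le(C_2\beta)^{-\beta}n_T^0.\tag{12}$$

**Part (a).** Here $B=B^0$ and $h(y)=y^2/(2\log(e+y))$. We may take $\beta=\log T/\log(e+\log T)$, so that $16^\beta=T^{o(1)}$ and $(C_2\beta)^\beta=T^{1+o(1)}$. Using (11) and $B_{T+1}\le CB_T$, we get
$$n\asymp n_T=B_TT^{1+o(1)},\qquad B_q=B_TT^{o(1)},\qquad\log T\sim\ell(n).$$

Fix $\zeta>0$. Let $n$ be large and $1\le K\le nT^{-1-\zeta}$. By (12) and Lemma 10, all times in $[2q,T]$ are $K$-safe. Put $K'=K+\log T=o(B_q)$. Outside an event of probability $Ce^{-K}$, three statements hold:

- the bound (7) holds at all times in $[2q,T]$;
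- the bound (10) holds with $x=K'$ for all $t\le T$;
- $\sum_{t\le T}B_t\min(Y_t,1)^2\le C(T+K)$.

The last statement follows from Markov's inequality, because (9) gives $\mathbb E(e^{cB_t\min(Y_t,1)^2}\mid\mathcal F_{t-1})\le C$.

On this event, $Y_s\le C\sqrt{K'/B_q}\le1$ for $q<s\le T$, and $Y_s\le Cn$ for $s\le q$. Since $\log n=o(T)$, (7) yields
$$\|\Delta_t\|\le n^{-1}+C\sum_{q<s\le t}e^{-\nu\eta_*(t-s)}Y_s\qquad(2q\le t\le T).$$
Together with Young's convolution inequality, this gives
$$\max_{2q\le t\le T}\|\Delta_t\|\le C\sqrt{K'/B_q}\le1,\qquad\sum_{t=2q}^T\|\Delta_t\|^2\le C(T+K)/B_q.$$

Put $z_t=\widehat g_t-g(\theta_{t-1})$. Assumption 2 gives
$$H\Delta_{t-1}=\frac{\Delta_{t-1}-\Delta_t}{\eta_*}-z_t-r_t,\qquad\|r_t\|\le L\|\Delta_{t-1}\|^2.$$
Multiply by $B_t$ and sum over $2q<t\le T$. We bound the three resulting sums.

1. By summation by parts, the first has norm at most $CB_T\sqrt{K'/B_q}\le\sqrt{Kn}$.
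2. The second equals $\sum B_tz_t\mathbf 1\{\|\Delta_{t-1}\|\le1\}$ on our event. This is a sum of at most $n$ uniformly sub-exponential martingale differences. By Bernstein's inequality, its norm is at most $C\sqrt{Kn}$ outside a further event of probability $2pe^{-K}$.
3. The third has norm at most $T^{o(1)}(T+K)\le\sqrt{Kn}$, since $K\le n/T$ and $T=n^{o(1)}$.

The total weight is at least $n_T/2\ge cn$. Therefore
$$\mathbb P(\|\widehat\theta_n-\theta^\star\|^2>CK/n)\le Ce^{-K},$$
with $C$ independent of $\zeta$. Replacing $K$ by $K+\log C$ gives $N(\epsilon,K)\le CK/\epsilon+Ke^{(1+2\zeta)\ell(K)}$ for large $K$. As $\zeta$ is arbitrary, (a) follows. ∎

### 5.4 Proof of Theorem 3

Let $k$ be large, and put $T=T_k$, $\beta=\beta(\log T)$ and $d=T_k-T_{k-1}$. By (11), $B_T^0=o(n_T^0)$, so $n^0_{T_k}\sim2^k$. Consequently
$$d\ge2^{k-2}/B_T^0\ge cT/\beta.$$
Both $k$ and $\beta$ are at most a power of $\log T$, so $d/k\to\infty$.

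Summing (4) over $j$ and over the checkpoints gives $n_{T_k}\le C2^k$. Hence $n\asymp2^k$ whenever $T_k$ is the latest checkpoint, and then $\log n\sim h(\log T)$.

We claim that $T$ is $K$-safe if
$$1\le K\le c\,2^k/R,\qquad R=\max\{\log T,\ (C_2\beta)^\beta\}.$$
There are three ranges of $s$ to check in (6).

- If $s\le q$, use (12).
- If $q<s\le T_{k-1}$, take $v=B_q^0$. The left side is $K/B_q^0\le4\cdot16^\beta Kd/2^k\le\kappa_1\eta_*d$.
- If $s>T_{k-1}$, put $j=T-s+1$ and take $v=2^k/(j\log(eT))$. By (4), the left side is $K/v\le\kappa_1\eta_*j$.

This proves the claim.

Now apply (10) to $Y_{T-j+1}$ with $x=K+j$, for each $j\le T$. Outside an event of probability $2pe^{-K}$,
$$Y_{T-j+1}\le Cj^3\sqrt{K/2^k}\quad(j\le d),\qquad Y_{T-j+1}\le C2^kj\quad(j>d).$$
The first bound uses the third entry in (4). Insert these bounds into (7) and use $d/k\to\infty$. This gives $\mathbb P(\|\Delta_T\|^2>CK/n)\le Ce^{-K}$ for $1\le K\le cn/R$.

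It remains to evaluate $R$. Write $y=\log T$.

In (a), $h(y)\sim y\log y/(2\log\log y)$ and $(C_2\beta)^\beta=y^{1/2+o(1)}$. Thus $R=y\sim2\psi(n)$.

In (b), $y\sim(\log n)^\gamma$, and
$$\log R\sim\beta\log\beta\sim(1/\gamma-1)(\log n)^{1-\gamma}\log\log n.$$

In both cases, replace $K$ by $K+\log C$ and solve $K\le cn/R$ for $n$ to obtain the stated sample complexity. Finally, in (b) we have $n_t\ge B_t^0\ge\exp\{(\log t)^{1/\gamma}\}$, which gives the bound on $T(n)$. ∎

### 5.5 Proof of Lemma 8

We construct two conditional laws under which the means of the output differ by at least $4$, and then use a second-moment bound.

Let $\omega$ be a unit eigenvector of $\Sigma$ with eigenvalue $1/2$, and write $X_i=\Sigma^{1/2}Z_i$. Put $s=\min J$, $m=\max J$ and $v_t=Da/\eta_t$, where $D\ge4p$ is a large constant. For $t\in J$, define
$$F_t=\{v_t\le\|Z_i\|^2\le2v_t\text{ for every }i\text{ in batch }t\}.$$
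For the first of these batches, also define
$$F_s^\pm=F_s\cap\{\pm e_i\operatorname{sign}(\omega^\top X_i)\in[\sqrt{v_s},2\sqrt{v_s}]\text{ for every }i\text{ in batch }s\}.$$
Since $v_t\ge1$, the chi-square and normal densities show that each such event for batch $t$ has probability at least $e^{-CB_tv_t}=e^{-CDab_t}$. Conditioning on these events preserves independence between batches.

**Means.** Write $x_t$ for the mean of $\omega^\top\Delta_t$. At an unconditioned step, (2) multiplies $x_{t-1}$ by $1-\eta_t/2\ge e^{-\eta_t}$.

By rotational invariance, $\mathbb E(A_t\mid F_t)=\varrho_t\Sigma$ with $\varrho_t\ge v_t/p$, and $\mathbb E(\mathcal E_t\mid F_t)=0$. Given $F_t$, the multiplier is therefore
$$1-\eta_t\varrho_t/2\le1-2a\le-a.$$

By symmetry of $e_i$, the covariates have the same law given $F_s^\pm$ as given $F_s$. Given $F_s^\pm$, the mean $x_s$ acquires an extra term $\pm k$, where
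$$k\ge\eta_s\sqrt{v_s}\;\mathbb E(|\omega^\top X_i|\mid F_s)\ge c\,\eta_sv_s\ge a$$
once $D$ is large.

Define laws $Q$ and $Q'$ as follows.

- If $|J|=1$, they condition on $F_s^+$ and $F_s^-$, respectively.
- If $|J|\ge2$, choose the sign for which $|x_s|\ge a$. Let $Q$ condition on that event and on $F_t$ for all other $t\in J$. Let $Q'$ do the same but omit $F_m$.

In both cases, the two laws differ only in batch $m$, and their values of $x_m$ differ by at least $a^{|J|}e^{-\Gamma(s,m)}$. All later multipliers are positive, and the weights are nonnegative. Hence the means of $W=\omega^\top(\widehat\theta-\theta^\star)$ differ by at least
$$w_\tau e^{-\Gamma(m,\tau)}a^{|J|}e^{-\Gamma(s,m)}\ge4.$$
One of the two laws, call it $\widetilde Q$, thus has $\mathbb E_{\widetilde Q}|W|\ge2$.

**Second moments.** By (3), an unconditioned step increases the $L^2(\widetilde Q)$ norm of $\Delta_t$ by at most $C$. At a conditioned step, $\|\eta_tA_t\|\le Ca$, and $\eta_t\mathcal E_t$ has $L^2$ norm at most $Ca$. It follows that $(\mathbb E_{\widetilde Q}W^2)^{1/2}\le(Ca)^{|J|}T$. By Cauchy–Schwarz,
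$$2\le1+(Ca)^{|J|}\,T\,\widetilde Q(|W|>1)^{1/2}.$$
So $\widetilde Q(|W|>1)\ge T^{-2}(Ca)^{-2|J|}$. Multiply by the probability of the conditioning event. Since $b_t\ge1$, the factor $(Ca)^{-2|J|}$ is absorbed into $\exp(-C_0a\sum_Jb_t)$. ∎

### 5.6 Two constraints on every schedule

Assumption 1 holds from now on. Put $\kappa=1/(2C_0)$.

**Lemma 12.** *Suppose that $N(K)\le K^A$ for some $A\ge1$ and all large $K$. For each large $K$ there is $\tau=\tau_K$ with $n_\tau\le N(K)$ and the following properties, where $E=(2A+1)\log K$.*

*(i) If $\varnothing\ne J\subset\{1,\dots,\tau\}$, $a\ge1$ and $a\sum_Jb_t\le\kappa K$, then*
$$|J|\log a<\Gamma(\min J,\tau)+E.$$

*(ii) As $K\to\infty$, $\Gamma_\tau/\log K\to\infty$. In particular $E\le\Gamma_\tau$, and $M(n)\to\infty$.*

*(iii) If $I\subset\{1,\dots,\tau\}$ has mass $m\ge1$ and uses at most $\kappa K/(2a)$ samples, where $a\ge1$, then*
$$\tfrac12m\log a<\Gamma(\min I,\tau)+E.$$

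*(iv) We have $n_\tau>\kappa K/(2e^4)$.*

*Proof.* Let $w_t$ be the weights at budget $N(K)$. Since $\sum_t1/(2t^2)<1$, some $\tau$ has $w_\tau\ge1/(2\tau^2)$.

Take $J$ and $a$ as in (i). If the hypothesis of Lemma 8 held, the failure probability would be at least $K^{-2A}e^{-K/2}>e^{-K}$. Hence
$$|J|\log a<\Gamma(\min J,\tau)+\log(8\tau^2).\tag{13}$$
This proves (i), since $\tau\le K^A$.

For (ii), fix $k$ and apply (13) with $J=\{1,\dots,\min(k,\tau)\}$ and $a=\sqrt K$, which is allowed for large $K$. If $\tau\le k$, the right side is bounded while the left side tends to infinity. So $\tau>k$ for large $K$, and then $\Gamma_\tau\ge(k/2-2A-1)\log K$. As $k$ is arbitrary, (ii) follows.

Part (iii) follows from (i) and Lemma 11. If (iv) failed, then (iii) with $I=\{1,\dots,\tau\}$ and $a=e^4$ would give $2\Gamma_\tau<\Gamma_\tau+E$, contradicting (ii). ∎

**Lemma 13 (main technical lemma).** *Under the hypothesis of Lemma 12, for all large $n$ and all $a\ge e^4$,*
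$$M\big(N(2an/\kappa)\big)\ge\tfrac14M(n)\log a.\tag{14}$$
*Suppose further that $N(K)\le Ke^{r(\log K)}$ for large $K$, where $r(x)\to\infty$ is regularly varying with index $\vartheta\in[0,1)$. Then, as $x\to\infty$,*
$$\log M(e^x)\ge(1-o(1))\frac{x\log r(x)}{(1-\vartheta)\,r(x)}.\tag{15}$$

*Proof.* Put $K=2an/\kappa$. By Lemma 12(iv), $n\le n_\tau$. Apply Lemma 12(iii) to $I=\{1,\dots,T(n)\}$ to get
$$\tfrac12M(n)\log a<2\Gamma_\tau\le2M(N(K)).$$
This is (14).

For (15), start from a large $x_0$ and define recursively
$$\log a_i=\frac{r(x_i)}{\log r(x_i)},\qquad x_i'=x_i+\log(2a_i/\kappa),\qquad x_{i+1}=x_i'+r(x_i').$$
Since $r(x)=o(x)$, regular variation gives $x_{i+1}-x_i\sim r(x_i)$. It also gives $r(z)\sim r(x_i)$ uniformly on $[x_i,x_{i+1}]$. By (14),
$$\log M(e^{x_{i+1}})-\log M(e^{x_i})\ge\log\frac{\log a_i}4\sim\log r(x_i)\sim\int_{x_i}^{x_{i+1}}\frac{\log r(z)}{r(z)}\,dz.$$
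Sum over the intervals contained in $[x_0,x]$. By Karamata's theorem,
$$\int_{x_0}^x\frac{\log r(z)}{r(z)}\,dz\sim\frac{x\log r(x)}{(1-\vartheta)r(x)}.$$
The last, incomplete interval contributes $O(\log r(x))$, which is negligible. ∎

### 5.7 Proof of Theorem 6

**Part (a).** Since $\psi(K)=o(\log K)$, we may assume that $N(K)\le K\log K$ for all large $K$. Then (15) with $r(x)=\log x$ gives $\log M(n)\ge(1-o(1))\psi(n)$. By Lemma 12(iv),
$$\log\Gamma_\tau=\log M(n_\tau)\ge(1-o(1))\psi(K).$$
For each integer $j$ with $E\le2^j\le\Gamma_\tau/4$, put
$$I_j=\{1\le t\le\tau:\ 2^j\le\Gamma(t,\tau)<2^{j+1}\}.$$
These sets are disjoint, and for large $K$ there are at least $\psi(K)$ of them.

The function $t\mapsto\Gamma(t,\tau)$ falls from $\Gamma_\tau$ to $0$ in decrements $\eta_t\le1$. So $I_j$ has mass $m_j\ge2^j-1\ge2^{j-1}$. With $a=e^{12}$,
$$\tfrac12m_j\log a\ge3\cdot2^j\ge\Gamma(\min I_j,\tau)+E.$$
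By Lemma 12(iii), each $I_j$ must use more than $\kappa K/(2e^{12})$ samples. Hence $N(K)\ge n_\tau\ge\kappa K\psi(K)/(2e^{12})$.

**Part (b).** Suppose that $N(K)\le Ke^{r(\log K)}$ for all large $K$, with $r(x)=\zeta x^{1-\gamma}\log x$ and $\zeta>0$. Since $M(n)\le T(n)$, (15) gives
$$x^\gamma\ge\log M(e^x)\ge(1-o(1))\frac{1-\gamma}{\gamma\zeta}\,x^\gamma.$$
Thus $\zeta\ge1/\gamma-1$.

**Part (c).** Suppose that $N(K)\le K^A$ for all large $K$, with $A\ge1$. Taking $a=n$ in (14) gives $M(n^{3A})\ge\frac14M(n)\log n$ for large $n$. Along $m_i=m_0^{(3A)^i}$, with $m_0$ large, it follows that $\log M(m_i)\ge ci^2$. But $\log\log m_i=O(i)$, so this contradicts $M(n)\le T(n)\le(\log n)^{O(1)}$. ∎

### 5.8 Proof of Theorem 7

We may assume that $N(K)\le K^2$ for all large $K$, since otherwise both claims hold. Let $J$ consist of the last $\lceil E\rceil$ steps up to $\tau$, which exist by Lemma 12(ii). With $a=e^2$, the conclusion of Lemma 12(i) fails, so $e^2\sum_Jb_t>\kappa K$. Monotonicity then gives
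$$b_t\ge b_\tau\ge cK/\log K\qquad\text{whenever }n_t\ge N(K).\tag{16}$$

**Part (a).** Suppose that $N(K)\le Ke^{\zeta\ell(K)}$ for all large $K$, with $\zeta>0$. For large $t$, apply (16) with $K=n_te^{-\zeta\ell(n_t)}$. This gives
$$\eta_t=\frac{B_t}{b_t}\le C\frac{B_t}{n_t}\,e^{\zeta\ell(n_t)}\log n_t.$$
Since $\sum_{t\le T}B_t/n_t\le1+\log n_T$, we obtain $\log M(n)\le(\zeta+o(1))\ell(n)$.

On the other hand, (15) with $r(x)=\zeta\sqrt{x\log x}$ and $\vartheta=1/2$ gives $\log M(n)\ge(1/\zeta-o(1))\ell(n)$. Hence $\zeta\ge1$.

**Part (b).** The function $F(z)=(1-z)\{1+z/(1-\rho)\}$ decreases on $[1/2,1]$, and its fixed point there is $1/(1+u_\rho)$. It therefore suffices to show that $\alpha\le F(\alpha)$ whenever $\alpha\in(1/2,1)$ and $N(K)\le K^{1/\alpha}$ for all large $K$.

Put $\alpha_*=\liminf_t\log b_t/\log n_t$. By (16), $\alpha_*\ge\alpha$. Also $\alpha_*\le1$, since otherwise $\sum_tB_t/b_t$ would converge, contrary to Lemma 12(ii).

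Fix $z\in(1/2,\alpha_*)$. Then
$$M(n)\le C+\sum_{t\le T(n)}B_tn_t^{-z}\le Cn^{1-z},\qquad\text{so}\qquad\Gamma_\tau\le C_3K^{(1-z)/\alpha}.$$
Given a large integer $t$, choose $K$ so that $C_3K^{(1-z)/\alpha}=t$. Take $J=\{1,\dots,\lceil\Gamma_\tau\rceil\}$ and $a=e^2$. The conclusion of Lemma 12(i) fails again, so $tb_t\ge\sum_{s\in J}b_s\ge cK$. That is,
$$b_t\ge c\,t^{\alpha/(1-z)-1},$$
and the exponent is positive.

The batch constraint gives $n_t\le Ctn_t^\rho$, so $t\ge cn_t^{1-\rho}$. Therefore $\alpha_*\ge(1-\rho)\{\alpha/(1-z)-1\}$, or equivalently
$$\alpha\le(1-z)\Big(1+\frac{\alpha_*}{1-\rho}\Big).$$
Letting $z\uparrow\alpha_*$ yields $\alpha\le F(\alpha_*)\le F(\alpha)$. ∎

## 6. Discussion and Future Directions

Lou, Zhu and Wu (2022) showed that heavy-tailed errors keep averaged SGD from being sub-Gaussian. We have shown that with Gaussian data a gap remains for every stable deterministic schedule, and we have found its size. The batch size, a proof device in their analysis, largely determines that size.

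The gap comes from serving all confidence levels with one schedule. If $K$ is known, (5) and (9) show that a bounded number of batches of size $CK$ gives constant accuracy.

Our results are asymptotic in $K$, and we have not tracked how the constants depend on the dimension or the condition number. The lower bounds do not cover data-dependent schedules, momentum, projection, clipping or re-initialization. It would be useful to know the optimal rates with momentum, and for covariates whose tails lie between Gaussian and polynomial.

## References

S. Agrawal, S. T. Maguluri and M. Zubeldia. Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999, 2026.

R. H. Byrd, G. M. Chin, J. Nocedal and Y. Wu. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 2012.

Z. Chen, S. T. Maguluri and M. Zubeldia. Concentration of contractive stochastic approximation: additive and multiplicative noise. *Annals of Applied Probability*, 2025.

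A. Durmus, E. Moulines, A. Naumov, S. Samsonov, K. Scaman and H.-T. Wai. Tight high probability bounds for linear stochastic approximation with fixed stepsize. *NeurIPS*, 2021.

M. P. Friedlander and M. Schmidt. Hybrid deterministic-stochastic methods for data fitting. *SIAM Journal on Scientific Computing*, 2012.

R. Ge, S. M. Kakade, R. Kidambi and P. Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*, 2019.

M. Gürbüzbalaban, U. Şimşekli and L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.

N. J. A. Harvey, C. Liaw and S. Randhawa. Simple and optimal high-probability bounds for strongly-convex stochastic gradient descent. arXiv:1909.00843, 2019.

L. Hodgkinson and M. W. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. *ICML*, 2021.

H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 1973.

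S. Khodadadian and M. Zubeldia. A general-purpose theorem for high-probability bounds of stochastic approximation with Polyak averaging. arXiv:2505.21796, 2025.

G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

I. Loshchilov and F. Hutter. SGDR: stochastic gradient descent with warm restarts. *ICLR*, 2017.

Z. Lou, W. Zhu and W. B. Wu. Beyond sub-Gaussian noises: sharp concentration analysis for stochastic gradient descent. *Journal of Machine Learning Research*, 23:1–22, 2022.

A. Meterez, D. Morwani, J. Wu, C.-A. Oncescu, C. Pehlevan and S. Kakade. Seesaw: accelerating training by balancing learning rate and batch size scheduling. Preprint, 2025.

S. L. Smith, P.-J. Kindermans, C. Ying and Q. V. Le. Don't decay the learning rate, increase the batch size. *ICLR*, 2018.

F. Zhu, R. W. Heath Jr. and A. Mitra. High-probability convergence of SGD via batched updates. arXiv:2609.12765, 2026.
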